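# Sharp Increasing Domain Infill Asymptotics for the Exact Likelihood of Stochastic Differential Equations Driven by Rough Fractional Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood theory for nonlinear stochastic differential equations (SDEs) driven by fractional Brownian motion has mostly required a continuous record and a known Hurst parameter $H$. We develop it for the exact likelihood of $n$ equally spaced observations on $[0,T]$, assuming about the design only that $T\to\infty$ and $n/T\to\infty$. The equation is scalar and mean reverting, $H<1/2$ is unknown, and a parameter $\beta$ multiplies a drift function with nonzero stationary mean. We prove that the optimal rate for $\beta$ is $\min\{T^{1-H},\,n^{H+1/2}T^{-H}\}$ and find the exact constant. The discrete data are asymptotically as informative about $\beta$ as the continuous record if and only if $n/T^{2/(1+2H)}\to\infty$. Otherwise, sampling adds an independent Brownian motion to the limit experiment. In every regime we establish local asymptotic normality, joint asymptotic normality and efficiency of the maximum likelihood estimator of $(\beta,H)$, and asymptotic normality of the joint posterior.

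## 1 Introduction

SDEs driven by fractional Brownian motion, or fractional SDEs, describe data whose dependence or roughness a Wiener process cannot reproduce. Values $H>1/2$ give long-range dependence. Values $H<1/2$ give rough paths, and mean reverting equations of this kind are now standard models for volatility (Gatheral et al., 2018; Wang et al., 2023). Their likelihood theory rests on the Girsanov formula, which needs the whole path and the value of $H$. In practice neither is available.

Maitra and Bhattacharya (2020), henceforth MB, therefore studied classical and Bayesian inference on a drift multiplier $\beta$ and on $H$ under increasing domain infill asymptotics. They use an approximate likelihood, with coefficients frozen at the data, in the two regimes $n/T\to\infty$ and $n/T^2\to\infty$. In the first regime they state the rate $T^{1-H}$ for $\beta$ when the ratio of drift to diffusion is essentially piecewise constant. They leave open the asymptotic normality, classical or Bayesian, associated with $H$.

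Their two regimes raise a question that no approximate likelihood can answer: how fast must $n$ grow before the data contain the information that the continuous theory promises? We answer it for $H<1/2$, the range in which $T^{1-H}$ is faster than $\sqrt T$. The necessary and sufficient condition is
$$n/T^{2/(1+2H)}\to\infty .$$
The two regimes of MB are the end points $H\uparrow1/2$ and $H\downarrow0$ of this condition. Below the threshold no estimator attains the rate $T^{1-H}$, and spreading the same observations over a longer period loses information. On both sides of the threshold, and at it, we obtain the joint limit laws of the exact maximum likelihood estimator (MLE) and the exact posterior of $(\beta,H)$. No result of MB is used.

Section 2 presents the model and Section 3 discusses earlier work. Section 4 determines the information in the exact likelihood. Section 5 treats the MLE, Section 6 treats the posterior, and Section 7 concludes. All proofs are in the supplement, whose sections carry the prefix "S-".

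## 2 Overview of the SDE driven by fractional Brownian motion

We consider
$$dX_t=f_\beta(X_t)\,dt+dW^H_t,\qquad f_\beta=a+\beta b,\qquad X_0=x_0, \tag{2.1}$$
where $a,b,x_0$ are known. The parameter $\theta=(\beta,H)$ lies in $\Theta=\mathfrak B\times[\eta,\frac12-\eta]$, where $\mathfrak B$ is a compact interval and $0<\eta<1/4$. Our first assumption is:

**(H1)** The functions $a$ and $b$ are smooth, each of their derivatives of order at least one is bounded, and $f_\beta'\le-c_0<0$ for all $\beta\in\mathfrak B$.

The equation then has a stationary solution $\bar X$. Put
$$m=m(\theta)=E_\theta\,b(\bar X_0),\qquad v=v(\theta)=E_\theta\,f_\beta'(\bar X_0)^2 .$$
Both functions are continuous. Our second assumption is:

**(H2)** $m(\theta)\ne0$ for all $\theta\in\Theta$.

The constant $m$ plays the role of the long-run average $C_1$ in MB. Assumption (H2) holds whenever $b>0$, as in the fractional Vasicek model. It also holds for $d\tilde X_t=\beta b(\tilde X_t-ct)\,dt+dW_t^H$ with $c\neq0$, which has exactly the form of MB. Indeed, $X_t=\tilde X_t-ct$ solves (2.1) with $a=-c$, and under (H1) we have $m=c/\beta$.

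A known positive diffusion coefficient $\sigma(\tilde X_t)$, interpreted pathwise, is removed by the change of variable $X=\int^{\tilde X}dy/\sigma(y)$. The assumptions then refer to the transformed drift.

## 3 Discussion of existing work on inference in fractional SDEs

For a continuous record and known $H$, Tudor and Viens (2007) proved consistency of the drift MLE. Local asymptotic normality (LAN) was proved by Liu et al. (2019) for $H>1/2$ and by Chiba (2018) for $1/4<H<1/2$. Chiba works under the mean reversion condition in (H1) and found the rate $T^{1-H}$ for parameters satisfying (H2). His is the closest earlier result.

For discrete data from nonlinear equations, Panloup et al. (2020) and Haress and Richard (2023) obtain consistency and rates for minimum distance estimators, the latter with $H$ unknown. Alonso-Martin et al. (2026) survey the subject, including approximate likelihoods.

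To our knowledge, the available theory for the exact likelihood of a discretely observed fractional SDE concerns Gaussian models. Examples are Brouste and Fukasawa (2018) and Päivärinta and Piiroinen (2016) for fractional Gaussian noise, and Cai et al. (2026) for a mixed Ornstein–Uhlenbeck process.

For the mean of the fractional Ornstein–Uhlenbeck process, Wang et al. (2023) obtain the rate $T^{1-H}$ under a sufficient condition on the mesh. At a fixed mesh and $H<1/2$, aliasing reduces the rate in that linear model to $\sqrt n$ (Wang, Xiao, Yu and Zhang). We locate the transition between these behaviours for nonlinear equations, where the likelihood has no closed form.

Several ingredients are borrowed. Writing a score as a conditional expectation of a divergence is due to Gobet (2001, 2002). The constant $\zeta(-2H)$ below is known from quadrature for fractional processes (Neuenkirch, 2008); see also Altmeyer (2021) for quadrature rates. Our limit experiment is the mixed fractional model studied by Cai et al. (2016). The passage from LAN to estimators follows Ibragimov and Has'minskii (1981) and Yoshida (2011).

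## 4 The exact likelihood under increasing domain infill asymptotics

Let $\Delta=T/n$, $t_i=i\Delta$ and $\mathbf X=(X_{t_1},\dots,X_{t_n})$. Throughout, we assume (H1), (H2), $T\ge1$ and $n\ge3T$. **All limits are taken as $T\to\infty$ and $n/T\to\infty$, with no further restriction.**

**Proposition 1.** *The vector $\mathbf X$ has a Lebesgue density $L_{T,n}(\theta,x)$ that is continuous on $\Theta\times\mathbb R^n$. Its weak gradient in $\theta$ is $\dot\ell_\theta L_{T,n}$, where the score $\dot\ell_\theta=(\dot\ell_\beta,\dot\ell_H)^\top$ has moments of all orders.*

With $\zeta$ the Riemann zeta function, define
$$c_H=\Gamma(2H+1)\sin(\pi H),\qquad z_H=\frac{2c_H\,\zeta(1+2H)}{(2\pi)^{1+2H}}=-\zeta(-2H),$$
$$\rho=v\,z_H\frac{T^2}{n^{1+2H}},\qquad N^2=T^{2H}(1+\rho),\qquad \nu=\frac{\rho}{1+\rho}.$$
For $0\le\nu\le1$, let
$$\mathcal J(H,\nu)=\sup_w\frac{\big(\int_0^1w\big)^2}{(1-\nu)\operatorname{Var}\int_0^1w\,dW^H+\nu\int_0^1w^2}, \tag{4.1}$$
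the supremum being over nonzero Lipschitz functions on $[0,1]$. This is the Fisher information about $u$ in
$$ut+\sqrt{1-\nu}\,W_t^H+\sqrt\nu\,W_t^{1/2},\qquad 0\le t\le1,$$
with independent noises. Clearly $\mathcal J(H,1)=1$. By Norros et al. (1999),
$$\mathcal J(H,0)=\lambda_H^{-1},\qquad \lambda_H=\frac{2H\,\Gamma(3-2H)\Gamma(H+\frac12)}{\Gamma(\frac32-H)}.$$
Finally, set
$$r(\theta)^2=\frac{m^2T^2}{N^2}\,\mathcal J(H,\nu),\qquad \mathbf R(\theta)=\operatorname{diag}\big(r(\theta),\ \sqrt{2n}\,\log(n/T)\big).$$

**Theorem 2.** *Uniformly in $\theta\in\Theta$,*
$$\mathbf R(\theta)^{-1}\,E_\theta\big[\dot\ell_\theta\dot\ell_\theta^\top\big]\,\mathbf R(\theta)^{-1}\to I_2 .$$

The information about $\beta$ thus has three regimes.

| Regime | Design | Asymptotic form of $r^2$ |
|---|---|---|
| dense | $n/T^{2/(1+2H)}\to\infty$ | $m^2T^{2-2H}/\lambda_H$ |
| critical | $\rho\to\rho_*\in(0,\infty)$ | $m^2T^{2-2H}\mathcal J\big(H,\frac{\rho_*}{1+\rho_*}\big)/(1+\rho_*)$ |
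| sparse | $n/T^{2/(1+2H)}\to0$ | $m^2n^{1+2H}T^{-2H}/(vz_H)$ |

**Corollary 3.** *Fix $\theta$, and let $I_T^c$ be the Fisher information about $\beta$ in $\{X_t:t\le T\}$ when $H$ is known. Then $I_T^c\sim m^2T^{2-2H}/\lambda_H$. The ratio $E_\theta\dot\ell_\beta^2/I^c_T$ tends to one if and only if $n/T^{2/(1+2H)}\to\infty$. It tends to zero if and only if $n/T^{2/(1+2H)}\to0$.*

**Remark 4.** The mechanism is as follows. The integral $\int_0^Tf_\beta(X_t)dt=X_T-x_0-W_T^H$ has order $T^H$, which pins down $\beta$ at rate $T^{1-H}$. Its Riemann sum carries an additional error of variance $vz_HT\Delta^{1+2H}$, and $N^2$ is the sum of the two variances. The main difficulty is to show that no use of the data avoids this error. We do so by reproducing a change of $\beta$ through oscillations that vanish at every observation time.

**Remark 5.** For a given $n$, the order of $r$ is largest at $T\asymp n^{H+1/2}$. The resulting rate $n^{(1-H)(1+2H)/2}$ is faster than $\sqrt n$. At $H=1/4$ it is $n^{9/16}$.

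## 5 Consistency and asymptotic normality of the MLE of $\theta$

Let the true value $\theta_0$ be interior to $\Theta$. Write $\mathbf R=\mathbf R(\theta_0)$, $\theta(u)=\theta_0+\mathbf R^{-1}u$ and $\xi_0=\mathbf R^{-1}\dot\ell_{\theta_0}$.

**Theorem 6.** *Under $P_{\theta_0}$, $\xi_0$ converges in law to $\mathcal N(0,I_2)$, and uniformly for $u$ in compact sets,*
$$\log\frac{L_{T,n}(\theta(u),\mathbf X)}{L_{T,n}(\theta_0,\mathbf X)}=u^\top\xi_0-\frac{|u|^2}2+o_P(1).$$

**Theorem 7.** *Let $\hat\theta=(\hat\beta,\hat H)$ be a measurable maximizer of $L_{T,n}(\cdot,\mathbf X)$ over $\Theta$. Then $\mathbf R(\hat\theta-\theta_0)=\xi_0+o_P(1)$. In particular, $\hat\theta$ is consistent and*
$$\Big(r(\theta_0)(\hat\beta-\beta_0),\ \sqrt{2n}\,\log(n/T)(\hat H-H_0)\Big)\xrightarrow{d}\mathcal N(0,I_2).$$
*The same holds with $r(\hat\theta)$ in place of $r(\theta_0)$.*

By Theorem 6 and the local asymptotic minimax theorem (Hájek, 1972), these rates and variances are optimal. Since the limiting information is diagonal, not knowing $H$ costs nothing in estimating $\beta$.

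**Corollary 8.** *The estimator $\tilde\beta=-\sum_{i=0}^{n-1}a(X_{t_i})/\sum_{i=0}^{n-1}b(X_{t_i})$, which does not involve $H$, satisfies $r(\theta_0)(\tilde\beta-\beta_0)=O_P(1)$ in every regime. In the sparse regime:*

1. *$\tilde\beta$ is efficient, that is, $r(\theta_0)(\tilde\beta-\hat\beta)=o_P(1)$;*
2. *every data-based interval $\mathcal C$ whose length under $P_{\theta_0}$ is $O_P(T^{H_0-1})$ satisfies*
$$\inf_{|\beta-\beta_0|\le1/r(\theta_0)}P_{(\beta,H_0)}(\beta\in\mathcal C)\to0.$$

Confidence or credible intervals calibrated to the continuous-record rate can therefore fail completely, even though $n/T\to\infty$.

## 6 Bayesian posterior consistency and asymptotic normality

**Theorem 9.** *Let the prior have a bounded density on $\Theta$ that is continuous and positive at $\theta_0$. Then the total variation distance between the posterior law of $\mathbf R(\theta-\hat\theta)$ and $\mathcal N(0,I_2)$ tends to zero in $P_{\theta_0}$-probability. In particular, the posterior is consistent.*

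This is the joint posterior of $(\beta,H)$. No estimate of $H$ is plugged in.

## 7 Summary, conclusion and future direction

For rough mean reverting equations, $n\gg T^{2/(1+2H)}$ is exactly the amount of infill that preserves the drift information of an increasing domain. Whether or not this condition holds, the exact MLE and the posterior of both parameters are asymptotically normal, with the explicit normalization $\mathbf R$.

Our proofs use $H<1/2$, uniform mean reversion, a known noise scale and $m\ne0$. We make no claim outside this setting. Drifts with several wells and discontinuous drifts are natural next cases. For the latter the quadrature error is larger, and we expect a different threshold.

# Supplementary Material

Constants $C,c>0$ do not depend on $T$, $n$ or $\theta$. They may depend on moment orders and on fixed auxiliary functions. Deterministic $O$ and $o$ terms are uniform in $\theta$.

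We write $f=f_\beta$, $f'_t=f'(X_t)$, $\gamma=H+\frac12$ and $\Lambda=\log(1/\Delta)$. The norm of $L^q(\Omega)$, $q\ge2$, is $\|\cdot\|_q$, and that of $L^2(\mathbb R^j)$ is $|\cdot|_2$. Sums over $i$ run from $0$ to $n-1$. We put $\Delta_iy=y_{t_{i+1}}-y_{t_i}$ and let $\operatorname{osc}_i$ denote oscillation on $[t_i,t_{i+1}]$. Note that $N\to\infty$ and $N^2=o(T)$.

## S-1 Brief discussion of Gaussian calculus

Let $\mathbb B$ be a two-sided Brownian motion and $\hat g(\omega)=\int e^{-i\omega t}g_t\,dt$. We realize all $W^H$ on one space by the Mandelbrot–Van Ness representation
$$W_t^H=\int K_t\,d\mathbb B,\qquad \hat K_t(\omega)=\sqrt{c_H}\,(-i\omega)^{1/2-H}\,\widehat{1_{[0,t]}}(\omega).$$
For $\phi\in L^2(\mathbb R)$ put $h^\phi_t=\langle K_t,\phi\rangle$. The causal fractional integral
$$\mathcal Ig(t)=\frac1{\sqrt{c_H}\,\Gamma(\frac12-H)}\int_{-\infty}^t(t-s)^{-1/2-H}g_s\,ds$$
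satisfies $h^{\mathcal Ig}_t=\int_0^tg$ for $g\in L^1\cap L^2$. We use the mutually dual norms
$$|w|_H^2=\frac{c_H}{2\pi}\int|\omega|^{1-2H}|\hat w|^2=\operatorname{Var}\int w\,dW^H,\qquad |g|_*^2=\frac1{2\pi c_H}\int|\omega|^{2H-1}|\hat g|^2=|\mathcal Ig|_2^2 .$$
Since $|\omega|^\gamma\le\tau^{-\gamma}(1+\tau|\omega|)$, for every $\tau>0$ and every scalar or Hilbert-valued $y$,
$$|\dot y|_*\le C\tau^{-\gamma}\big(|y|_2+\tau|\dot y|_2\big). \tag{S.1}$$

Let $D$, $\delta$ and $\|\cdot\|_{j,q}$ be the Malliavin derivative, divergence and Sobolev norms for $\mathbb B$. We use the following standard facts (Pisier, 1986; Nualart, 2006, Chapter 1).

- Poincaré inequality: $\|F-EF\|_q\le C_q\||DF|_2\|_q$.
- Meyer inequality: $\|\delta(u)\|_q\le C_q(\||u|_2\|_q+\||Du|_2\|_q)$.
- If $u$ is adapted, $\delta(u)$ is its Itô integral. Hence $E\delta(u)^2=E|u|_2^2$ and $\|\delta(u)\|_q\le C_q\||u|_2\|_q$.
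- The projection of $F$ on the chaoses of order at least $k$ has second moment at most $C_jk^{-j}\|F\|_{j,2}^2$.

## S-2 Some technical results

**Lemma S-1.** *The following hold for $X$ on $[0,\infty)$ and for $\bar X$ on $\mathbb R$.*

*(a) The map $\theta\mapsto X_t$ is $C^1$ into $L^q$, and*
$$\|X_t\|_q+\|\nabla_\theta X_t\|_q\le C,\qquad |D^jX_t|_2\le C_j\ \ (j\ge1),\qquad \|X_t-X_s\|_{1,q}\le C|t-s|^H.$$
*Also $\|X_t-\bar X_t\|_q\le Ce^{-c_0t}$ for $t\geq0$.*

*(b) If $|\phi|_2\le1$ and $Y_t=\langle DX_t,\phi\rangle$, then*
$$\int Y_t^2dt+\Delta\sum_iY_{t_i}^2+\Delta^{-2H}\sum_i\operatorname{osc}_i(h^\phi)^2+\Delta^{-1}\sum_i\operatorname{osc}_i(Y-h^\phi)^2\le C .$$

*(c) If $g$ is smooth with bounded derivative and $g^0=g-Eg(\bar X_0)$, then*
$$\Big\|\int\chi_tg^0(X_t)dt\Big\|_q\le C|\chi|_2,\qquad \Big\|\Delta\sum_iw_ig^0(X_{t_i})\Big\|_q\le C\sqrt T\max_i|w_i|$$
*for deterministic $\chi$ and $w_i$.*

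**Proof.** Let $O$ be the stationary solution of $dO=-O\,dt+dW^H$. Then
$$O_t=\int o(t-s)\,d\mathbb B_s,\qquad \hat o(\omega)=\frac{\sqrt{c_H}\,(i\omega)^{1/2-H}}{1+i\omega},$$
and $H\mapsto o$ is $C^1$ into $L^2$. The difference $y=X-O$ solves $\dot y=f(y+O)+O$. Solutions of this ordinary differential equation approach one another at rate $e^{-c_0t}$, and $\frac d{dt}|y|\le-c_0|y|+C(1+|O|)$. This gives the moment bounds. It also gives $\bar X$, as the limit of solutions started in the remote past.

Put $J_{t,s}=\exp\int_s^tf'_\tau d\tau\le e^{-c_0(t-s)}$. For $\partial\in\{D,\partial_\beta,\partial_H\}$, differentiation gives
$$\partial X_t=\partial O_t-J_{t,0}\,\partial O_0+\int_0^tJ_{t,s}\{(1+f_s')\partial O_s+(\partial f)(X_s)\}ds. \tag{S.2}$$
Here $\partial f=b$ for $\partial_\beta$, and $\partial f=0$ otherwise. For $\bar X$ the integral starts at $-\infty$ and the second term is absent. Each higher Malliavin derivative is an integral of $J_{t,s}$ against products of lower ones with bounded coefficients. Together with (2.1), this proves (a).

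For (b), the function $k=o*\phi=\langle DO,\phi\rangle$ has bounded Sobolev norm of order $\gamma\in(\frac12,1)$. In particular $|k|_2+|k_0|\le C$, so (S.2) and Young's inequality bound $\int Y^2$. By the fractional Morrey inequality and scaling,
$$\operatorname{osc}_i(k)^2\le C\Delta^{2H}\iint_{[t_i,t_{i+1}]^2}\frac{|k_t-k_s|^2}{|t-s|^{1+2\gamma}}\,ds\,dt .$$
Hence $\sum_i\operatorname{osc}_i(k)^2\le C\Delta^{2H}$. The two oscillation bounds now follow from $h^\phi=k-k_0+\int_0^\cdot k$ and $Y-h^\phi=\int_0^\cdot f'_sY_sds$. They also allow us to compare $\Delta\sum Y_{t_i}^2$ with $\int Y^2$.

Part (c) follows from (b), the Poincaré inequality and the last bound in (a). ∎

Stationarity gives $Ef(\bar X_0)=0$. By (c), $f(\bar X)$ has a bounded even spectral density $\mathfrak f$. We normalize it by $E|\int\chi f(\bar X)|^2=\frac1{2\pi}\int|\hat\chi|^2\mathfrak f$.

**Lemma S-2.** *For almost every $\omega$,*
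$$\sqrt{\mathfrak f(\omega)}\le\sqrt{c_H}\,|\omega|^{1/2-H}+C|\omega|, \tag{S.3}$$
$$\mathfrak f(\omega)\le c_H|\omega|^{-1-2H}\big(v+C|\omega|^{-\eta/2}\big)\qquad\text{if }|\omega|\ge1. \tag{S.4}$$

**Proof.** For Schwartz $\chi$ we have $\int\chi f(\bar X)=-\int\dot\chi\bar X-\int\chi\,dW^H$. Its $L^2$ norm is at most $C|\dot\chi|_2+|\chi|_H$. Localizing $\hat\chi$ proves (S.3).

For (S.4) we may take $\omega$ large and positive. Let $\hat\chi$ be smooth and supported in $[\omega-1,\omega+1]$, with $|\chi|_2=1$, and let $F=\int\chi f(\bar X)$. It suffices to bound $E|F|^2$ by the right side of (S.4). In this proof $f'_t$ and $J$ refer to $\bar X$. By (S.2), $DF=\int\Psi_t\,DO_t\,dt$, where
$$\Psi_t=\chi_tf'_t+(1+f'_t)\Xi_t,\qquad \Xi_t=\int_0^\infty\chi_{t+s}\Gamma_{t,s}\,ds,\qquad \Gamma_{t,s}=f'_{t+s}J_{t+s,t}.$$

*Step 1: only high frequencies of $DF$ matter.* Let $\omega_1=\omega^{1-\eta/4}$, and let $\mathsf P$ be the Fourier projection on $\{|y|\ge\omega_1\}$. Let $F_k$ be the $k$th chaos component of $F$. By stationarity, the Fourier transform of its kernel contains the factor $\hat\chi(y_1+\dots+y_k)$.

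If $k\le k_1:=(\omega-1)/\omega_1$, at least one $|y_j|$ is at least $\omega_1$ on the support of this factor. Passing from $E|F_k|^2$ to $E|\mathsf PDF_k|_2^2$ multiplies the integrand by the number of such $j$. Therefore
$$E|F|^2\le E|\mathsf PDF|_2^2+\sum_{k>k_1}E|DF_k|_2^2 .$$
Lemma S-1(a) gives $\int\|\Psi_t\|_{j,2}^2dt\le C_j$ for every $j$. Since $\hat o$ is bounded, the last sum is at most $C_jk_1^{-j}$, which is $O(\omega^{-3})$ for large $j$. Moreover,
$$E|\mathsf PDF|_2^2\le\frac{c_H}{2\pi}\int_{|y|\ge\omega_1}|y|^{-1-2H}E|\hat\Psi(y)|^2dy. \tag{S.5}$$

*Step 2: $\Xi$ is small.* For $\tau=\pi/\omega$ we have $|\chi+\chi_{\cdot+\tau}|_2\le\tau$, and
$$2\Xi_t=\int_0^\infty(\chi_{t+s}+\chi_{t+s+\tau})\Gamma_{t,s}ds+\int_0^\tau\chi_{t+s}\Gamma_{t,s}ds+\int_0^\infty\chi_{t+s+\tau}(\Gamma_{t,s+\tau}-\Gamma_{t,s})ds .$$
Also $|\Gamma_{t,s}|\le Ce^{-c_0s}$ and $\|\Gamma_{t,s+\tau}-\Gamma_{t,s}\|_2\le Ce^{-c_0s}\tau^H$. Minkowski's inequality gives $E|\Xi|_2^2\le C\omega^{-2H}$.

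*Step 3: the main term.* Let $\varsigma$ be the spectral measure of the uncentred stationary process $f'_t$. It has mass $v$. The bound $\|f'_t-f'_0\|_2\le C|t|^H$ gives $\varsigma\{|x|>\sqrt\omega\}\le C\omega^{-H}$. Since $E|\widehat{\chi f'}(y)|^2=\int|\hat\chi(y-x)|^2\varsigma(dx)$, the right side of (S.5), with $\chi f'$ in place of $\Psi$, is at most
$$c_Hv\,(\omega-1-\sqrt\omega)^{-1-2H}+C\omega_1^{-1-2H}\omega^{-H}.$$
Now $\omega_1^{-1-2H}\le\omega^{-1-2H+\eta/2}$ and $H\ge\eta$. Step 2 and the triangle inequality complete the proof. ∎

For a Lipschitz function $w$ on $[0,1]$, extended by zero, define
$$G_w(\beta)=-\Delta\sum_iw(i/n)f_\beta(X_{t_i}),\qquad \mathcal Q_{H,\nu}(w)=(1-\nu)|w|_H^2+\nu|w|_2^2 .$$

**Lemma S-3.** $E_\theta G_w(\beta)^2\le N^2\{\mathcal Q_{H,\nu}(w)+o(1)\}$.

**Proof.** Replacing $X$ by $\bar X$ changes $G_w$ by $O(1)$ in $L^2$. The second moment then equals $\frac1{2\pi}\int|P|^2\mathfrak f$, where $P(\omega)=\Delta\sum_jw(j/n)e^{-i\omega t_j}$ has period $2\pi/\Delta$. Summation by parts gives $|P(\omega)|\le C\min(T,|\omega|^{-1})$ for $|\omega|\le\pi/\Delta$.

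On this central period, substitute $\omega=y/T$. We have $P(y/T)/T\to\hat w(y)$ and $\mathfrak f(\omega)\le C|\omega|^{1-2H}$. By (S.3) and dominated convergence, the contribution is at most $T^{2H}(|w|_H^2+o(1))$.

On each other period, $|P|^2/2\pi$ has mass $T(|w|_2^2+o(1))$. All but $O(1)$ of it lies within distance one of the centre $2\pi k/\Delta$. By (S.4), these periods contribute at most
$$T\big(|w|_2^2+o(1)\big)\,v\,c_H\sum_{k\ne0}|2\pi k/\Delta|^{-1-2H}=\nu N^2\big(|w|_2^2+o(1)\big).$$
Since $T^{2H}=(1-\nu)N^2$, the lemma follows. ∎

**Lemma S-4.** *The function $\mathcal J$ is finite, continuous and at least $1$. With the convention $0/0=0$,*
$$\mathcal J(H,\nu)=\inf_{\mu\in C_c^\infty(\mathbb R)}\mathcal D(\mu),\qquad \mathcal D(\mu)=\frac{|\mu|_*^2}{1-\nu}+\frac1\nu\int_0^1(1-\mu)^2 .$$

**Proof.** Taking $w=1$ gives $\mathcal J\ge1$. Writing $\int w=\int w\mu+\int w(1-\mu)$ and applying Cauchy–Schwarz gives $\mathcal J\le\mathcal D(\mu)$. For $\nu=1$, equality holds at $\mu=0$.

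For $\nu<1$, complete the Lipschitz functions under $\mathcal Q_{H,\nu}$, and let $w_*$ represent the functional $w\mapsto\int w$. Then $\mathcal Q_{H,\nu}(w_*)=\mathcal J$. Define $\mu$ by $\hat\mu=(1-\nu)c_H|\omega|^{1-2H}\hat w_*$. The representation identity says that $\mu=1-\nu w_*$ on $(0,1)$, and $|\mu|_*=(1-\nu)|w_*|_H$. Thus $\mathcal D(\mu)=\mathcal J$.

Now dilate $\mu$ slightly about $1/2$, mollify it, and multiply it by a wide smooth cutoff. These operations approximate $\mu$ in $L^2(0,1)$ and in $|\cdot|_*$, which is a homogeneous Sobolev norm of order in $(-\frac12,0)$. When $\nu=0$ they preserve $\mu=1$ on $[0,1]$. This proves the formula.

Finally, (4.1) shows that $\mathcal J$ is lower semicontinuous, and the formula just proved shows that it is upper semicontinuous. ∎

## S-3 Representation of the scores and upper bounds on the information

For a continuous path $h$ with $h_0=0$, let $\mathcal Y[h]$ solve $Y_t=\int_0^tf'_sY_sds+h_t$. With $V=\partial_HW^H$,
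$$\langle DX,\phi\rangle=\mathcal Y[h^\phi],\qquad \partial_\beta X=\mathcal Y\Big[\int_0^\cdot b(X_s)ds\Big],\qquad \partial_HX=\mathcal Y[V].$$
Write $h\equiv\tilde h$ if $\mathcal Y[h]$ and $\mathcal Y[\tilde h]$ agree at $t_1,\dots,t_n$.

Suppose $u\in\operatorname{Dom}\delta$ and $h^u\equiv\int_0^\cdot b(X_s)ds$. For smooth $F$ with polynomially bounded gradient,
$$\partial_\beta E_\theta F(\mathbf X)=E\langle DF(\mathbf X),u\rangle=E_\theta[F(\mathbf X)\dot\ell_\beta],\qquad \dot\ell_\beta:=E[\delta(u)\mid\mathbf X]. \tag{S.6}$$
Thus $\dot\ell_\beta$ is centred, does not depend on the choice of $u$, and satisfies $\|\dot\ell_\beta\|_q\le\|\delta(u)\|_q$. In the same way, any $u$ with $h^u\equiv V$ defines $\dot\ell_H$.

The freedom in choosing $u$ comes from the identity $\mathcal Y[Z-\int_0^\cdot f'_sZ_sds]=Z$. It implies that
$$Z\equiv\int_0^\cdot f'_sZ_s\,ds\qquad\text{whenever }Z_{t_0}=\dots=Z_{t_n}=0. \tag{S.7}$$

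**Replacing a drift by oscillations.** Fix $M\ge1$ and a trigonometric polynomial $\psi(x)=\sum\psi_ke^{2\pi ikx}\ge0$ with $\psi(0)=0$ and mean one. Put
$$e_t=\frac1\Delta\int_{t-\Delta}^tf'_{s\vee0}\,ds,\qquad \kappa_t=f'_t\,e_t\,\psi(t/\Delta).$$
Then $c_0^2\psi(t/\Delta)\le\kappa_t\le C$. For a process $g$ supported in $[0,T]$, let $\alpha$ vanish on $(-\infty,0]$ and solve $M\dot\alpha=g-\kappa\alpha$ on $[0,\infty)$. Explicitly,
$$\alpha_t=\frac1M\int_0^t\Phi_{t,s}g_s\,ds,\qquad \Phi_{t,s}=\exp\Big(-\frac1M\int_s^t\kappa\Big)\le Ce^{-c_0^2(t-s)/M}.$$
The path $Z=\alpha e\,\psi(\cdot/\Delta)$ vanishes on the grid, and $f'_tZ_t=\kappa_t\alpha_t$. So (S.7) gives
$$\int_0^\cdot g\equiv y[g]:=M\alpha+\alpha e\,\psi(\cdot/\Delta). \tag{S.8}$$
If $g$ is adapted, so is $y[g]$.

**Lemma S-5.** $\|\dot\ell_\beta\|_q\le CT/N$ *and* $E\dot\ell_\beta^2\le(1+o(1))\,r^2$.

**Proof.** For $\mu\in C_c^\infty(\mathbb R)$ put $\mu_T=\mu(\cdot/T)$ and $g=(b(X)-m\mu_T)1_{[0,T]}$. Note that $|\mu_T|_*^2=T^{2-2H}|\mu|_*^2$. We use two adapted choices of $u$.

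*First choice.* Take $\mu=1$ on $[0,1]$ and $u=\mathcal I(m\mu_T+g)$. Lemma S-1(c) gives $\|\hat g(\omega)\|_q\le C\sqrt T$. Using this for $|\omega|\le1$ and Plancherel's identity elsewhere, we get $\||g|_*\|_q\le C\sqrt T$. Therefore
$$\|\dot\ell_\beta\|_q\le CT^{1-H},\qquad E\dot\ell_\beta^2\le m^2T^{2-2H}\big(|\mu|_*^2+o(1)\big). \tag{S.9}$$

*Second choice.* Take any $\mu$, and $u=\mathcal I(m\mu_T+\dot y)$ with $y=y[g]$. Put $A=\alpha e$. For fixed $M$,
$$\|\alpha_t\|_q+\|\dot\alpha_t\|_q+\Delta^{1-H}\|\dot A_t\|_q\le Ce^{-c(t-T)_+}.$$
By (S.1) with $\tau=1$ and $\tau=\Delta$ respectively,
$$\||M\dot\alpha|_*\|_q\le C\sqrt T,\qquad \||\dot y|_*\|_q\le C\sqrt T\,\Delta^{-\gamma}.$$
Taking $\mu=0$ gives $\|\dot\ell_\beta\|_q\le C\sqrt T\Delta^{-\gamma}$. Together with (S.9), this proves the first assertion.

We now estimate $E|u|_2^2$ sharply. The inner product of $\mathcal I\mu_T$ and $\mathcal I\dot y$ is bounded by $CT^{1/2-2H}|y|_2$, whose mean is $O(T)$.

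Split $A=A_1+A_2$, where $A_1$ contains the frequencies $|\omega|\le\epsilon/\Delta$ and $\epsilon=\Delta^{H/2}$. Then $|A_2|_2\le\Delta|\dot A|_2/\epsilon$. By (S.1), the $|\cdot|_*$ norm of the derivative of $A_2\psi(\cdot/\Delta)$ is $o(\sqrt T\Delta^{-\gamma})$ in $L^2(\Omega)$. The functions $A_1e^{2\pi ikt/\Delta}$ have disjoint spectra, so
$$\Big|\frac d{dt}\big(A_1\psi(\cdot/\Delta)\big)\Big|_*^2\le\frac{|A|_2^2}{c_H\Delta^{2\gamma}}\sum_k|\psi_k|^2(2\pi|k|+\epsilon)^{2\gamma}.$$
With $\mathcal E(\psi)=c_H^{-1}\sum_k|\psi_k|^2|2\pi k|^{2\gamma}$, it follows that
$$E|u|_2^2\le m^2T^{2-2H}|\mu|_*^2+\Delta^{-2\gamma}\big\{\mathcal E(\psi)\,E|A|_2^2+o(T)\big\}. \tag{S.10}$$

To evaluate $E|A|_2^2$, put $\alpha^*=m(1-\mu_T)/v$. On $[0,T]$ let
$$\Upsilon=g-\kappa\alpha^*=(b(X)-m)-(\kappa-v)\alpha^*.$$
Variation of constants gives
$$\alpha_t-\alpha_t^*=\frac1M\int_0^t\Phi_{t,s}\Upsilon_s\,ds+O\big(e^{-c_0^2t/M}+M/T\big).$$
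Since $\psi$ has mean one, the integral of $\kappa_t-(f_t')^2$ over a sampling interval is $O(\Delta^{1+H})$ in $L^2$. Lemma S-1(c) then gives $\|\int_I\Upsilon\|_2\le CM^{1/4}+o(1)$ for intervals $I\subset[0,T]$ of length at most $\sqrt M$. Here and until (S.11), $C$ does not depend on $M$.

On such an interval, $\Phi_{t,\cdot}$ changes by a factor $1+O(M^{-1/2})$. Cutting $[0,t]$ into these intervals and summing the geometric series yields
$$\|\alpha_t-\alpha_t^*\|_2\le CM^{-1/4}+Ce^{-c_0^2t/M}+o(1),\qquad 0\le t\le T.$$
The process $e$ is bounded, and $\|e_t-f'(\bar X_t)\|_2\le C(\Delta^H+e^{-c_0t})$. Consequently
$$T^{-1}E|A|_2^2\le\frac{m^2}v\int_0^1(1-\mu)^2+CM^{-1/4}+o(1). \tag{S.11}$$

*Conclusion.* It suffices to consider sequences with $\theta\to\theta_*$ and $\nu\to\nu_*$. If $\nu_*=0$, use (S.9) and Lemma S-4.

If $\nu_*>0$, choose $\mu$ nearly optimal in Lemma S-4 at $(H_*,\nu_*)$, with $\mu=0$ when $\nu_*=1$. Take
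$$\psi(x)=\sum_{k=1}^jk^{-1-2H_*}(1-\cos2\pi kx)\Big/\sum_{k=1}^jk^{-1-2H_*}.$$
At $H=H_*$, we have $\mathcal E(\psi)\to1/z_{H_*}$ as $j\to\infty$. Moreover,
$$T^{2-2H}=\frac{T^2}{(1-\nu)N^2},\qquad T\Delta^{-2\gamma}=\frac{vz_HT^2}{\nu N^2}.$$
Insert (S.11) in (S.10), pass to the limit along the sequence, and then let $M\to\infty$ and $j\to\infty$, in that order. This gives $\limsup N^2E\dot\ell_\beta^2/(m^2T^2)\le\mathcal D(\mu)$. Lemma S-4 completes the proof. ∎

**Lemma S-6.** $\|\dot\ell_H\|_q\le C\sqrt n\,\Lambda$ *and* $E\dot\ell_H^2\le(1+o(1))\,2n\Lambda^2$.

**Proof.** Write $V=-\Lambda W^H+\tilde V$. The kernel of $\tilde V_t$ has Fourier transform
$$\big\{\tfrac12\partial_H\log c_H-\log(-i\omega\Delta)\big\}\hat K_t(\omega).$$
By scaling, $\|\tilde V_t-\tilde V_s\|_2\le C\Delta^H$ for $|t-s|\le\Delta$. The stationary sequence $\Delta^{-H}\Delta_i\tilde V$ has spectral density at most
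$$C|1-e^{ix}|^2\sum_k|x+2\pi k|^{-1-2H}\big(1+\log^2|x+2\pi k|\big)\le C. \tag{S.12}$$
We build $u$ from three parts.

*First part.* Let $\varepsilon_1,\dots,\varepsilon_n$ be an orthonormal basis of the span of $K_{t_1},\dots,K_{t_n}$, and let $u_0=\sum_j\varepsilon_j\int\varepsilon_jd\mathbb B$. Then $\delta(u_0)$ is a centred $\chi_n^2$ variable, and $h_t^{u_0}=E[W_t^H\mid W^H_{t_1},\dots,W^H_{t_n}]$.

The residual $Z^0=W^H-h^{u_0}$ satisfies $\|Z_t^0\|_2\le\Delta^H$ on $[0,T]$. Let $\underline t$ be the grid point preceding $t$. Conditional expectation is the best $L^2$ approximation, so Lemma S-1(b) gives, for intervals $I\subset[0,T]$,
$$\Big\|\int_IZ^0\Big\|_2\le\Big\|\int_I(W^H_t-W^H_{\underline t})dt\Big\|_2=\sup_{|\phi|_2\le1}\Big|\int_I(h^\phi_t-h^\phi_{\underline t})dt\Big|\le C\Delta^\gamma|I|^{1/2}. \tag{S.13}$$

*Second part.* Let $g_1=\Delta^{-1}\sum_i(\Delta_i\tilde V)1_{[t_i,t_{i+1})}$ and $u_1=\mathcal Ig_1$. By (S.12), $E|\hat g_1(\omega)|^2\le Cn\Delta^{2H}\min(1,|\omega\Delta|^{-2})$, and hence $E|u_1|_2^2\le Cn$. As $u_1$ belongs to the first chaos, $\|\delta(u_1)\|_q\le C\sqrt n$. The residual $Z^1=\tilde V-h^{u_1}$ satisfies $\|Z_t^1\|_2\le C\Delta^H$ on $[0,T]$.

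*Third part.* Both residuals vanish on the grid. Put $g_t=f'_t(Z_t^1-\Lambda Z_t^0)1_{[0,T]}(t)$. Take $y=y[g]$ with $M=1$ and $\psi(x)=1-\cos2\pi x$, and let $u_2=\mathcal I\dot y$. By (S.7) and (S.8), $u=-\Lambda u_0+u_1+u_2$ satisfies $h^u\equiv V$.

In the norm $\|\cdot\|_{1,q}$, the function $s\mapsto\Phi_{t,s}f'_s$ and its local $H$-Hölder constant are bounded by $Ce^{-c(t-s)}$. In the $Z^0$ part of $\alpha_t$, freeze this function on intervals of length $\sqrt\Delta$ and apply (S.13). Bound the $Z^1$ part directly. On the first chaos all the norms involved are equivalent, so Hölder's inequality gives
$$\|\alpha_t\|_{1,q}\le C\Delta^H\big(1+\Lambda\Delta^{H/2}+\Lambda\Delta^{1/4}\big)e^{-c(t-T)_+}\le C\Delta^He^{-c(t-T)_+}.$$
The equation for $\alpha$ gives $\|\dot\alpha_t\|_{1,q}\le C\Lambda\Delta^He^{-c(t-T)_+}$. Both $e_t$ and $\Delta\dot e_t$ are bounded, as are their Malliavin derivatives. Hence
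$$\|y_t\|_{1,q}+\Delta\|\dot y_t\|_{1,q}\le C\Delta^He^{-c(t-T)_+}.$$
Apply (S.1) with $\tau=\Delta$ to $y$ and $Dy$. Meyer's inequality yields $\|\delta(u_2)\|_q\le C\Delta^{H-\gamma}\sqrt T=C\sqrt n$.

Thus $\|\delta(u)+\Lambda\delta(u_0)\|_q\le C\sqrt n$. Both assertions follow, because $E\delta(u_0)^2=2n$ and $\|\delta(u_0)\|_q\le C\sqrt n$. ∎

## S-4 Proof of Proposition 1

Fix $T$ and $n$. For $1\le j\le n$, choose $y\in C_c^\infty(0,\infty)$ equal to one at $t_j$ and zero at the other grid points. The adapted field $u=\mathcal I(\dot y-f'(X)y)$ has $\mathcal Y[h^u]=y$. Hence $E\,\partial_jF(\mathbf X)=E[F(\mathbf X)\delta(u)]$, and $\delta(u)$ has all moments, uniformly in $\theta$.

Combine this with (S.6) and Lemmas S-5 and S-6. On the interior of $\Theta\times\mathbb R^n$, the distributional gradient of the measure $d\theta\,P_\theta(dx)$ is this same measure multiplied by a vector $\mathbf s$ with all moments. The measure therefore has a weakly differentiable density $L$ with $\nabla L=\mathbf sL$.

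Apply the chain rule to $(L+\epsilon)^{1/q}$ and let $\epsilon\downarrow0$. This gives
$$\nabla L^{1/q}=q^{-1}\mathbf s\,L^{1/q}\in L^q(\Theta\times\mathbb R^n). \tag{S.14}$$
For $q>n+2$, Morrey's inequality provides a continuous version of $L$. Since $\theta\mapsto P_\theta$ is weakly continuous, $L(\theta,\cdot)$ is the density of $P_\theta$ for every $\theta$. ∎

## S-5 Proofs of Theorem 2 and Corollary 3

We construct statistics that attain the upper bounds of Section S-3.

Let $\varphi_H$ be the spectral density of standard fractional Gaussian noise. A bar denotes the average over $[-\pi,\pi]$, with $\overline{\varphi_H}=1$. The function $\varphi_H$ is continuous and positive away from zero, and its Fourier coefficients are summable uniformly in $H$. For a real even trigonometric polynomial $p(x)=\sum p_ke^{ikx}$, put
$$Q_p=\sum_{i,j}p_{i-j}\,\Delta_iX\,\Delta_jX.$$

**Lemma S-7.** *If $\beta'-\beta\to0$, then $\operatorname{Cov}_\theta(G_w(\beta'),\dot\ell_\beta)=Tm\int w+o(T)$. Furthermore,*
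$$\operatorname{Var}Q_p=2n\Delta^{4H}\big\{\overline{(p\varphi_H)^2}+o(1)\big\},\qquad \|Q_p-EQ_p\|_q\le C\sqrt n\,\Delta^{2H},$$
$$\partial_HEQ_p=-2n\Lambda\Delta^{2H}\big\{\overline{p\varphi_H}+o(1)\big\},\qquad \partial_\beta EQ_p=O(n\Delta^{1+H}).$$

**Proof.** The process $Y=\partial_\beta X$ is bounded in $L^q$ and solves $\dot Y_t=f'_tY_t+b(X_t)$. By (S.6), the covariance equals
$$-\Delta\sum_iw(i/n)E[f'_{\beta'}(X_{t_i})Y_{t_i}]=\int_0^Tw(t/T)\,E[b(X_t)-\dot Y_t]\,dt+o(T).$$
Integration by parts shows that $\dot Y$ contributes $O(1)$. This proves the first claim.

In $L^q$ we have
$$\Delta_iX=\Delta_iW^H+O(\Delta),\qquad \partial_\beta\Delta_iX=O(\Delta),\qquad \partial_H\Delta_iX=-\Lambda\Delta_iW^H+O(\Delta^H).$$
These give the two derivatives.

Let $Q_p^W$ be the same quadratic form in the increments of $W^H$. It satisfies the two moment statements, by the Gaussian formula for quadratic forms and summability of the covariances. Lemma S-1(b) and Cauchy–Schwarz give
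$$\big\||D(Q_p-Q_p^W)|_2\big\|_q\le C\sqrt n\,(\Delta^{1+H}+\Delta^{1/2+H})=o(\sqrt n\,\Delta^{2H}).$$
The Poincaré inequality transfers both statements to $Q_p$. ∎

**Lemma S-8.** *Consider a sequence $\theta'\to\theta_*$ with $\nu(\theta')\to\nu_*$, and let $\epsilon>0$. There are statistics $U=(U_1,U_2)^\top$ with the following property. For every sequence $\theta$ with $\mathbf R(\theta')(\theta-\theta')$ bounded, $\xi=\mathbf R(\theta')^{-1}\dot\ell_\theta$ satisfies*
$$\limsup E_\theta|\xi-(U-E_\theta U)|^2\le3\epsilon,\qquad E_\theta\,\xi\xi^\top\to I_2 .$$

**Proof.** We have $|H-H'|\log n\to0$. Hence $N(\theta)/N(\theta')$, $r(\theta)/r(\theta')$ and $\Delta^{H-H'}$ tend to one, and $\nu(\theta)\to\nu_*$. Lemmas S-5 and S-6 give $\limsup E_\theta\xi_j^2\le1$ for $j=1,2$.

Choose $w$ with $\mathcal Q_{H_*,\nu_*}(w)=1$ and $\int w\ge(1-\epsilon)\mathcal J(H_*,\nu_*)^{1/2}$. Choose $p$ with $\overline{(1-p\varphi_{H_*})^2}\le\epsilon$, by approximating $1/(\varphi_{H_*}+\epsilon')$ uniformly for small $\epsilon'$. Set
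$$U_1=\frac{\operatorname{sgn}(m)\,G_w(\beta')}{N(\theta')},\qquad U_2=-\frac{Q_p}{\sqrt{2n}\,\Delta^{2H'}}.$$

By Lemma S-1(c), $G_w(\beta')-G_w(\beta)$ has standard deviation $O(\sqrt T|\beta-\beta'|)=o(N)$. Lemmas S-3 and S-7 therefore give
$$\limsup\operatorname{Var}U_1\le1,\qquad \lim\operatorname{Cov}(U_1,\xi_1)\ge1-\epsilon.$$
Hence $\limsup\operatorname{Var}(\xi_1-U_1)\le2\epsilon$. In the same way,
$$\limsup\operatorname{Var}(\xi_2-U_2)\le1-2\overline{p\varphi_{H_*}}+\overline{(p\varphi_{H_*})^2}\le\epsilon.$$
This proves the first assertion.

Since $\epsilon$ is arbitrary, Cauchy–Schwarz and the same covariance limits give $E_\theta\xi_j^2\to1$. Finally, $\operatorname{Cov}(\xi_1,U_2)=O(\sqrt T\Delta^{1/2-H}/r)\to0$. Thus $\limsup|E_\theta\xi_1\xi_2|\le\sqrt\epsilon$ for every $\epsilon$. ∎

**Proof of Theorem 2.** Every sequence of designs and parameters has a subsequence along which $\theta$ and $\nu$ converge. Apply Lemma S-8 with $\theta'=\theta$. ∎

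**Proof of Corollary 3.** The field $u=\mathcal I(b(X)1_{[0,T]})$ satisfies (S.6) for every grid. The score of the continuous record is therefore $E[\delta(u)\mid X_t,\ t\le T]$. For fixed $T$, martingale convergence gives $E\dot\ell_\beta^2\uparrow I_T^c$ along $n=2^k$. Letting $n$ grow fast enough with $T$ in Theorem 2 gives $I_T^c\sim m^2T^{2-2H}/\lambda_H$.

The ratio in question is thus asymptotic to $\lambda_H(1-\nu)\mathcal J(H,\nu)$. This tends to one if $\rho\to0$. By (4.1), $1\ge1/\mathcal J\ge(1-\nu)\lambda_H+\nu$, so it lies between $\lambda_H/(1+\rho)$ and $\lambda_H/(\lambda_H+\rho)$. Both equivalences follow. ∎

## S-6 Proof of Theorem 6

By the subsequence principle we may assume that $\nu(\theta_0)$ converges. Write $P_u$, $E_u$ and $L_u$ for the law, expectation and density at $\theta(u)$, and put $\xi_u=\mathbf R^{-1}\dot\ell_{\theta(u)}$.

Apply Lemma S-8 with $\theta'=\theta_0$, and let $\epsilon$ decrease to zero slowly enough. We obtain statistics $U$, centred under $P_0$, such that
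$$E_u|\xi_u-(U-E_uU)|^2\to0,\qquad E_u\xi_u\xi_u^\top\to I_2,$$
uniformly for bounded $u$. By (S.6), $\nabla_uE_uU=\operatorname{Cov}_u(U,\xi_u)\to I_2$. Hence $E_uU=u+o(1)$, and uniformly for bounded $u$,
$$E_u|\xi_u-(U-u)|^2\to0,\qquad P_u(|U|>K)\le C/K^2. \tag{S.15}$$

The integrated form of (S.6) extends to bounded measurable functions. So for $|F|\le1$ and almost every $\tau\in[0,1]$,
$$\frac d{d\tau}E_{\tau u}\big[F1_{|U|\le K}\,e^{-\tau u^\top U+\tau^2|u|^2/2}\big]=E_{\tau u}\big[F1_{|U|\le K}\,e^{-\tau u^\top U+\tau^2|u|^2/2}\,u^\top(\xi_{\tau u}-U+\tau u)\big].$$
By (S.15), the right side tends to zero uniformly in $F$ and $\tau$. Integrating over $\tau$ and taking the supremum over $F$ gives
$$\int_{|U|\le K}\big|L_u-L_0\,e^{u^\top U-|u|^2/2}\big|\,dx\to0, \tag{S.16}$$
uniformly for bounded $u$.

Let $\mathsf U$ be any weak limit of $U$ under $P_0$. Letting $K\to\infty$ in (S.15) and (S.16) shows that $Ee^{u^\top\mathsf U}=e^{|u|^2/2}$ for all $u$. Thus $\mathsf U$ is standard normal. Also $\xi_0=U+o_P(1)$ by (S.15).

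Put $\mathcal Z(u)=L_u/L_0$. By (S.16), $\mathcal Z(u)-e^{u^\top U-|u|^2/2}=o_P(1)$ for each $u$. By (S.14) and Lemmas S-5 and S-6,
$$E_0\int_{|u|\le d}\big(\mathcal Z+|\nabla\mathcal Z^{1/4}|^4\big)du\le\int_{|u|\le d}\big(1+E_u|\xi_u|^4\big)du\le C_d .$$
Morrey's inequality in two dimensions makes $\mathcal Z^{1/4}$ bounded in probability in a Hölder norm. The convergence is therefore uniform on compact sets. ∎

## S-7 Proofs of Theorems 7 and 9 and Corollary 8

**Lemma S-9.** *For every $\epsilon>0$, with $u$ restricted to $\theta(u)\in\Theta$,*
$$\lim_{d\to\infty}\limsup P_0\Big(\sup_{|u|>d}\mathcal Z(u)+\int_{|u|>d}\mathcal Z(u)\,du>\epsilon\Big)=0 .$$

**Proof.** Take $w=1$ and $p=1$. Put $N_0=N(\theta_0)$ and $\bar Q(\theta)=E_\theta Q_1=n\Delta^{2H}(1+o(1))$. For $K\ge1$ define
$$\mathcal A=\big\{|G_1(\beta_0)|\le KN_0,\ \ |\log(Q_1/\bar Q(\theta_0))|\le K/\sqrt n\big\}.$$
Lemmas S-3 and S-7 give $\limsup P_0(\mathcal A^c)\le C/K^2$. Below, $\theta=\theta(u)$, the design is far enough along the sequence, and constants may depend on $K$.

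The ratio $N(\theta)/N_0$ and its inverse are at most $Cn^{|H-H_0|}$. This is bounded when $|u_2|\le n^{1/4}$, and at most $Cu_2^2$ otherwise. Hence
$$N(\theta)/N_0\le C(1+|u_2|)^2,\qquad \big(E_u|\xi_u|^q\big)^{1/q}\le C(1+|u_2|)^2. \tag{S.17}$$

*Decay in $u_2$.* We claim that $P_u(\mathcal A)\le C_q(1+|u_2|)^{-q}$ for every $q$. We may assume that $|u_2|$ is large.

Suppose first that $\sqrt T|\beta-\beta_0|>|u_2|$. By Lemma S-1(c),
$$\|G_1(\beta_0)-Tm(\theta)(\beta-\beta_0)\|_q\le C\sqrt T.$$
Since $N_0\le C\sqrt T$ and $\inf_\Theta|m|>0$, Markov's inequality proves the claim.

Suppose instead that $\sqrt T|\beta-\beta_0|\le|u_2|$. Vary first $\beta$ and then $H$, using the derivatives in Lemma S-7. This gives
$$\sqrt n\,\big|\log(\bar Q(\theta)/\bar Q(\theta_0))\big|\ge\big(\sqrt2-o(1)-C\Delta^{1/2-H_0}\big)|u_2|\ge|u_2|.$$
Since $|u_2|\le n$, on $\mathcal A$ we then have
$$\sqrt n\,|Q_1/\bar Q(\theta)-1|\ge c\min(\sqrt n,|u_2|)\ge c|u_2|^{1/2}.$$
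The left side has bounded moments of every order under $P_u$, which again proves the claim.

*Decay in $u_1$.* Write
$$G_1(\beta_0)=G_1(\beta)+(\beta-\beta_0)\Delta\sum_ib(X_{t_i}).$$
By Lemma S-1(c), $|\Delta\sum_ib(X_{t_i})|\ge T|m|/2$ except with probability $CT^{-2}\le Cu_1^{-2}$. Also $T|\beta-\beta_0|\ge cN_0|u_1|$. Lemma S-3 and (S.17) yield
$$P_u(\mathcal A)\le C(1+|u_2|)^4(1+|u_1|)^{-2}.$$

Combining the two decay bounds with Hölder's inequality and (S.17),
$$E_u\big[1_{\mathcal A}(1+|\xi_u|^4)\big]\le C(1+|u_2|)^8P_u(\mathcal A)^{3/4}P_u(\mathcal A)^{1/8}\le C(1+|u_1|)^{-3/2}(1+|u_2|)^{-2}.$$
Tile the range of $u$ by rectangles with sides between one and two. For almost every $x$, (S.14) and Morrey's inequality bound the supremum of $L_u(x)$ on each rectangle by $C\int(1+|\xi_u|^4)L_u\,du$ over that rectangle. Therefore
$$E_0\Big[1_{\mathcal A}\Big(\sup_{|u|>d}\mathcal Z+\int_{|u|>d}\mathcal Z\Big)\Big]\le C\int_{|u|>d-3}(1+|u_1|)^{-3/2}(1+|u_2|)^{-2}du .$$
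Let $d\to\infty$ and then $K\to\infty$. ∎

**Proof of Theorem 7.** Put $\hat u=\mathbf R(\hat\theta-\theta_0)$. Since $\mathcal Z(\hat u)\ge\mathcal Z(0)=1$, Lemma S-9 shows that $\hat u$ is tight. The uniform expansion in Theorem 6 gives
$$0\le\log\mathcal Z(\hat u)-\log\mathcal Z(\xi_0)=-\tfrac12|\hat u-\xi_0|^2+o_P(1).$$
Thus $\hat u=\xi_0+o_P(1)$. As in the proof of Lemma S-8, tightness of $\hat u$ implies $r(\hat\theta)/r(\theta_0)\to1$ in probability. ∎

**Proof of Theorem 9.** Let $\pi$ be the prior density, extended by zero. The posterior density of $u$ is proportional to $\pi(\theta(u))\mathcal Z(u)$. Theorem 6 on compact sets and Lemma S-9 outside them give
$$\int\big|\pi(\theta(u))\mathcal Z(u)-\pi(\theta_0)e^{u^\top\xi_0-|u|^2/2}\big|\,du=o_P(1).$$
The integral of the second term is bounded away from zero. After normalization, the posterior of $u$ is within $o_P(1)$ of $\mathcal N(\xi_0,I_2)$ in total variation. Theorem 7 allows us to replace $\xi_0$ by $\hat u$. ∎

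**Proof of Corollary 8.** We have
$$\tilde\beta-\beta_0=\frac{G_1(\beta_0)}{\Delta\sum_ib(X_{t_i})},\qquad \Delta\sum_ib(X_{t_i})=Tm\,(1+o_P(1)).$$
Lemma S-3 gives the rate.

In the sparse regime $\nu\to1$, and $w=1$ attains the supremum in (4.1) at $\nu=1$. Also $E_0G_1(\beta_0)=O(1)$. The computation in Lemma S-8 therefore shows that $\operatorname{sgn}(m)G_1(\beta_0)/N_0$ differs from the first coordinate of $\xi_0$ by $o_P(1)$. With Theorem 7, this proves (1).

For (2), note that $r(\theta_0)T^{H_0-1}\to0$. Let $\mathcal A_s=\{\beta_0+s/r(\theta_0)\in\mathcal C\}$. Fubini's theorem gives $\int_{-1}^1P_0(\mathcal A_s)\,ds\to0$. By (S.15) and (S.16), uniformly for $|s|\le1$,
$$P_{(s,0)}(\mathcal A_s)\le e^KP_0(\mathcal A_s)+C/K^2+o(1).$$
Integrate over $s$, pass to the limit, and let $K\to\infty$. ∎
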